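\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\Pp}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\X}{\mathcal X}
\newcommand{\RA}{\mathcal R_{\rm A}}
\newcommand{\RQ}{\mathcal R_{\rm Q}}

\begin{document}
\begin{center}
{\bf\Large Distribution-Free Limits of Plain and Qualified\\ Divide and Conquer Regression}\\
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A sample of size $N$ is divided into $m$ blocks of size $n$, and the regression estimates of the blocks are averaged. We ask how large $m$ can be when the regression function has H\"older smoothness $r>0$ and the input distribution on $[0,1]^d$ is arbitrary. For plain averaging we determine the best risk over all local estimates, up to constants, for every $n$, $m$, $r$ and $d$. The rate $N^{-2r/(2r+d)}$ is attainable exactly when $m=O(N^{2r/(2r+d)})$ if $r\le d/2$, and exactly when $m=O(N^{d/(2r+d)}\log N)$ if $r>d/2$. We then study the qualified averaging of Chang, Lin and Wang, in which blocks may abstain and which needs no restriction on $m$ for $r\le1$. For every $r>1$ we determine its best risk with linear local estimates, up to a factor $N^{o(1)}$. A restriction reappears, and the critical number of blocks has exponent $\min\{2r,d+2\}/(2r+d)$.

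\medskip
\noindent{\bf KEY WORDS: Divide and Conquer, Local Average Regression, Distribution-Free Rate, Chebyshev Extrapolation}
\end{abstract}

\section{Introduction}

Data sets that are too large for one machine are commonly processed in blocks. The simplest way to combine $m$ blocks of size $n=N/m$ is the average mixture (AVM), which returns the mean of the $m$ local estimates. Averaging divides the variance by $m$ and leaves the bias unchanged. Hence there is a limit to the number of blocks that can be used without losing accuracy.

\citet{CLW} studied this limit for local average regression (LAR) with smoothness $r\le1$. Their Theorem 2 gives the optimal rate $N^{-2r/(2r+d)}$ when the mesh norm of every block is below the bandwidth, and shows that the rate can fail otherwise. Their Theorem 3 selects the bandwidth from the mesh norms, and asks for $r<d/2$ and $m=O(N^{2r/(2r+d)})$. Their Theorem 4 removes the restriction on $m$ by averaging only the \emph{qualified} blocks, which are those with an input near the query.

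Later work on local methods has concentrated on nearest neighbors. \citet{QDC} and \citet{LXS} treat classification. \citet{RK} show that averaged nearest neighbor regression is optimal up to logarithms with about $N^{2r/(2r+d)}$ blocks, and they remove the logarithms by selecting blocks. They assume $r\le 1$ and a doubling input distribution with a lower bound on the mass of balls. For smoothing splines and kernel ridge regression, limits on $m$ are given by \citet{ZDW15}, \citet{SC} and \citet{LSC}. All these limits concern particular local estimates. Lower bounds for general procedures are known under bit constraints and uniform inputs \citep{SvZ,YGH}, but they do not describe the cost of averaging when the input distribution is unknown.

Our first aim is to find the exact limit of AVM, with no condition on the input distribution, the smoothness or the local estimate. Theorem \ref{thm1} gives the best risk up to constants. It shows that a block can have the bias of a sample of size $n\ell$, where $\ell$ is an explicit logarithmic factor, and that no local estimate does better. In the setting of \citet{CLW}, it replaces the mesh norm condition and the condition $r<d/2$ by a necessary and sufficient condition on $m$.

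Our second aim is to extend qualified AVM beyond $r=1$. Theorem \ref{thm2} gives a new qualification rule and a lower bound with the same exponent. When $r>\max\{1,d/2\}$, this rule allows polynomially more blocks than any plain average. However, no qualified rule with linear local estimates is optimal for all $m$ once $r>1$.

Several of our tools are borrowed. Bias correction from two subsample sizes appears in \citet{ZDW13} and \citet{DFG}. A logarithmic gain in effective sample size, together with lower bounds by polynomial approximation, size-biased priors and complex analysis, is familiar from the estimation of unseen species \citep{OSW,WY,PW}. We bring this gain to regression through the sampling identity of \citet{CS}. Bounding a change of expectation by a variance is the Hammersley--Chapman--Robbins argument; see \citet{DS}. We also use bases of maximal volume \citep{AK} and leave-one-out leverages \citep{FW}. Distribution-free interpolation of noiseless data, to which Lemma \ref{pack} is related, was studied by \citet{KK}.

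Section \ref{s2} treats AVM and Section \ref{s3} treats qualified AVM. The proofs are in Section \ref{s4}, and Section \ref{s5} lists what remains open.

\section{Divide and Conquer Regression by Averaging}\label{s2}

\subsection{Setting and Local Weights}

Let $\X=[0,1]^d$ and $r,c_0,M>0$. The class $\mathcal F^{c_0,r}$ consists of the functions $f:\X\to[-M,M]$ whose partial derivatives of orders $1,\dots,\lceil r\rceil-1$ are bounded by $c_0$, and whose derivatives of order $\lceil r\rceil-1$ are H\"older with exponent $r-\lceil r\rceil+1$ and constant $c_0$. Let $\mathcal P$ be the set of \emph{all} distributions $\rho$ on $\X\times[-M,M]$ whose regression function $f_\rho(x)=\E\{Y|X=x\}$ belongs to $\mathcal F^{c_0,r}$. We write $\rho_X$ for the law of $X$, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and $\|\cdot\|$ for the Euclidean norm. The constants $c,C>0$ depend only on $d,r,c_0,M$ and on parameters declared to be fixed.

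The blocks $D_1,\dots,D_m$ are independent samples of size $n$ from $\rho$, and $N=nm$. An \emph{AVM estimate} is
$$
\overline f(x)=\frac1m\sum_{j=1}^m f_j(x;D_j,\xi),
$$
where $f_1,\dots,f_m$ are arbitrary measurable real functions and $\xi$ is a random seed independent of the data. The best risk of AVM is
$$
\RA(n,m)=\inf_{\overline f}\ \sup_{\rho\in\mathcal P}\E\|\overline f-f_\rho\|_\rho^2 .
$$

Let $\phi(z)=(z^\alpha)_{|\alpha|<r}\in\mathbb R^p$ be the vector of monomials, with first coordinate $1$, and put $W=2p$. For weights $w$ on a list of inputs $S=(z_1,\dots,z_t)$, define
$$
\Gamma(x,w)=\Big\|\phi(0)-\sum_iw_i\phi(z_i-x)\Big\|+\sum_i|w_i|\,\|z_i-x\|^r,
\qquad \omega(x;S)=\min_{\|w\|_1\le W}\Gamma(x,w).
$$
Then $\omega\le1$, $\omega$ is continuous in $x$, and $\omega$ does not increase when inputs are added to $S$. Taylor's formula gives
\begin{equation}\label{taylor}
\Big|\sum_iw_if(z_i)-f(x)\Big|\le C\,\Gamma(x,w),\qquad f\in\mathcal F^{c_0,r}.
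\end{equation}
Whenever a vector has to be chosen from a closed convex set, we take the one of least Euclidean norm. Two estimates of the form $\sum_iw_iY_i$ will be used.

The \emph{interpolation estimate} $f^{\rm in}(x)$ uses weights attaining $\omega(x;S)$.

For the \emph{least squares estimate} $f^{\rm ls}(x)$, partition $\X$ into cubes of side $h=1/\lceil N^{1/(2r+d)}\rceil$. Use the least-norm weights $w^\circ$ that are supported on the inputs in the cube of $x$ and satisfy $\sum_iw^\circ_i\phi(z_i)=\phi(x)$. Set $\|w^\circ\|=\infty$ if there are none. We say that $S$ \emph{covers} $x$ if $\|w^\circ\|\le1$ and $\|w^\circ\|_1\le h^{-r}$.

\subsection{Extrapolated AVM}\label{s22}

A third estimate is needed where a block has too few inputs. Fix $x$, and attach independent uniform variables $U_i\in(0,1)$ to the observations. In $\mathbb R^{p+1}$ put
$$
v_0=(\phi(0),0),\qquad v_i^\pm=\big(\phi(0)\mp W\phi(X_i-x),\ W(\|X_i-x\|^r+U_i/n)\big).
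$$
For an index set $J$, let $y_J$ be the point of least norm in the convex hull of $v_0$ and $v_i^\pm$, $i\in J$. Write it as a convex combination with coefficients $\lambda_0,\lambda_i^\pm$, and set
$$
g_J(x)=W\sum_{i\in J}(\lambda_i^+-\lambda_i^-)Y_i .
$$
This is a higher-order analogue of the nearest neighbor estimate. We shall see that it uses at most $p+2$ observations.

Let $B=2p+5$, let $1\le L\le n/(2B)$ be an integer, and put $s=\lfloor n/(2BL)\rfloor$. With the Chebyshev polynomial $\mathsf T_L$, define
\begin{equation}\label{poly}
F(y)=\frac{1-\mathsf T_L(2y-1)}{2L^2(1-y)},\qquad P(z)=\{z^sF(z^s)\}^B=\sum_{1\le t\le n/2}A_tz^t .
\end{equation}
The \emph{extrapolated estimate} is $f^{\rm ex}(x)=\sum_tA_t\,g_{[t]}(x)$, where $[t]=\{1,\dots,t\}$.

\begin{algo}[Extrapolated AVM, with parameters $L$ and $\gamma\ge0$]\label{alg1}\leavevmode

{\bf Division.} Take two disjoint parts $S,S'$ of size $\lfloor n/2\rfloor$ from each block.

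{\bf Local processing.} If $S$ covers $x$, return $f^{\rm ls}(x)$ computed on $S$. If it does not and $\omega(x;S)\le\gamma$, return $f^{\rm in}(x)$ computed on $S$. Otherwise return $f^{\rm ex}(x)$ computed on $S'$.

{\bf Synthesis.} Average the $m$ returned values.
\end{algo}

\subsection{Optimal Learning Rate of AVM}

Define
$$
a=\min\Big\{1,\frac{2r}d\Big\},\qquad
u=\begin{cases}mn^{-2r/d},&r\le d/2,\\ m,&r>d/2,\end{cases}\qquad
\ell=\min\{n,\log(e+u)\}.
$$

\begin{theorem}\label{thm1}
For every $r>0$ and all $d,n,m\ge1$,
\begin{equation}\label{main}
c\big\{N^{-2r/(2r+d)}+(n\ell)^{-a}\big\}\le\RA(n,m)\le C\big\{N^{-2r/(2r+d)}+(n\ell)^{-a}\big\}.
\end{equation}
For $n\ge2B$ the upper bound is attained by Algorithm \ref{alg1}. Along any sequence with $N\to\infty$, we have $\RA(n,m)=O(N^{-2r/(2r+d)})$ if and only if
$$
m=O(N^{2r/(2r+d)})\ \text{ when } r\le d/2,\qquad m=O(N^{d/(2r+d)}\log N)\ \text{ when } r>d/2 .
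$$
\end{theorem}

The first term of (\ref{main}) is the rate of \citet{St}, and the second is the price of averaging. The upper bound uses local estimates that are linear in the responses. The lower bound also covers nonlinear estimates, different estimates in different blocks, and shared randomness. For Lipschitz functions of one variable, for example, the limit is $N^{1/3}\log N$ blocks. If $m\to\infty$ with $n$ fixed, the risk stays of order $n^{-2a}$.

\section{Qualified AVM}\label{s3}

A \emph{qualified rule} consists of an indicator $I\in\{0,1\}$ and weights $w\in\mathbb R^n$. Both are measurable functions of $x$ and of the inputs of a block, and the same functions are used in all blocks. The global estimate is
$$
\hat f(x)=\frac{\sum_{j=1}^mI_j\sum_{i=1}^nw_{ji}Y_{ji}}{\sum_{j=1}^mI_j},\qquad \frac00=0 .
$$
Algorithm 3 of \citet{CLW} has this form. Let $\RQ(n,m)$ be the infimum of $\sup_{\rho\in\mathcal P}\E\|\hat f-f_\rho\|_\rho^2$ over qualified rules.

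\subsection{Qualification with a Data-Dependent Tolerance}

Let $r>1$ and put
$$
\Psi=\max\Big\{N^{-2r/(2r+d)},\ n^{-\min\{1,\,2r/(d+2)\}}\,m^{-2/(d+2)}\Big\}.
$$
Set $\varepsilon_0=\Psi^{1/2}$ and define $\delta_0$ by $\delta_0^{d-d/r}=N\varepsilon_0^{d+2}$. A block will qualify when it can certify a small bias. The tolerance is relaxed where a pilot sample indicates that inputs are scarce.

\begin{algo}[Qualified AVM, with a fixed parameter $\theta\in(1-1/r,1)$]\label{alg2}\leavevmode

{\bf Division.} Take disjoint parts $S_0,S_1,S_2$ of size $\lfloor n/3\rfloor$ from each block.

{\bf Qualification.} Let $j(x)$ be the least integer $j\ge0$ with $\omega(x;S_1)\le2^j\delta_0$. The block qualifies if some weights $w$ on $S_1\cup S_2$ satisfy $\|w\|_1\le W+1$ and $\Gamma(x,w)\le2^{\theta j(x)}\varepsilon_0$.

{\bf Local processing.} A qualified block returns $f^{\rm ls}(x)$ computed on $S_0$ if $S_0$ covers $x$. Otherwise it returns $\sum_iw_iY_i$.

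{\bf Synthesis.} Average the values of the qualified blocks.
\end{algo}

\subsection{Optimal Learning Rate of Qualified AVM}

\begin{theorem}\label{thm2}
Let $r>1$ and fix $\zeta>0$. For all $d,n,m\ge1$,
\begin{equation}\label{main2}
cN^{-\zeta}\Psi\le\RQ(n,m)\le CN^{\zeta}\Psi .
\end{equation}
If moreover $r<1+d/2$, then along any sequence with $N\to\infty$ we have $\RQ(n,m)=O(N^{-2r/(2r+d)})$ if and only if $m=O(N^{2r/(2r+d)})$.
\end{theorem}

The largest numbers of blocks compatible with the optimal rate are therefore as follows. In the last row, both the risk and the limit are understood up to factors $N^{o(1)}$.

\begin{center}
\begin{tabular}{llll}
\hline
Synthesis&Smoothness&Limit on $m$&Source\\
\hline
plain&$r\le d/2$&$N^{2r/(2r+d)}$&Theorem \ref{thm1}\\
plain&$r>d/2$&$N^{d/(2r+d)}\log N$&Theorem \ref{thm1}\\
qualified&$r\le1$&none&\citet{CLW}\\
qualified&$1<r<1+d/2$&$N^{2r/(2r+d)}$&Theorem \ref{thm2}\\
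qualified&$r\ge1+d/2$&$N^{(d+2)/(2r+d)}$&Theorem \ref{thm2}\\
\hline
\end{tabular}
\end{center}

These limits come from the method of synthesis. Suppose instead that each block sends the sums of $\phi(X_i)\phi(X_i)^\top$ and $\phi(X_i)Y_i$ over the cube of $x$. Then $f^{\rm ls}(x)\one\{\|w^\circ\|\le1\}$ can be computed for the whole sample, and (\ref{lev}) below gives the optimal rate for every $r$ and $m$.

\section{Proofs}\label{s4}

\subsection{Preliminaries}

\begin{lemma}\label{pack}
If $X,X_1,\dots,X_t$ are independent with a common law on $\X$, then
$\E\,\omega(X;X_1,\dots,X_t)^{d/r}\le C/t$. In particular $\E\,\omega(X;X_1,\dots,X_t)^2\le Ct^{-a}$.
\end{lemma}

\begin{proof}
The second claim follows from the first by Jensen's inequality if $2r\le d$, and by $\omega\le1$ otherwise. Take any points $z_0,\dots,z_t$ and put $\omega_i=\omega(z_i;(z_j)_{j\ne i})$. By exchangeability it suffices to prove $\sum_i\omega_i^{d/r}\le C$.

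Consider the nested dyadic partitions of $\X$. Call $i$ \emph{representable} in a dyadic cube $Q\ni z_i$ if $\phi(z_i)=\sum_{j\ne i,\,z_j\in Q}w_j\phi(z_j)$ for some $w$ with $\|w\|_1\le W$. These weights reproduce polynomials of degree less than $r$. Hence $\omega_i^{d/r}\le C|Q|$, where $|Q|$ is the volume. We need two facts.

(a) At most $p$ indices with $z_i\in Q$ are not representable in $Q$. Indeed, among the vectors $\phi(z_i)$, $z_i\in Q$, choose a basis of their span with maximal volume. By Cramer's rule, every other vector has coefficients in $[-1,1]$ in this basis.

(b) There is an integer $g=g(d,r)$ with the following property: if every descendant of $Q$ of generation $g$ contains a point, then every index with $z_i\in Q$ is representable in $Q$. Indeed, after $z_i$ is deleted, every descendant of generation $g-1$ still contains a point. A polynomial $R$ of degree less than $r$ satisfies $\sup_Q\|\nabla R\|\le C|Q|^{-1/d}\sup_Q|R|$. For large $g$ this gives $\sup_Q|R|\le2\max_{j\ne i,\,z_j\in Q}|R(z_j)|$. The Hahn--Banach theorem then provides reproducing weights with $\|w\|_1\le2$.

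If $i$ is representable in every dyadic cube containing $z_i$, then $\omega_i=0$. Otherwise let $Q_i$ be the largest such cube in which it is not. Either $Q_i=\X$ or $i$ is representable in the parent of $Q_i$, so $\omega_i^{d/r}\le C|Q_i|$. By (a), a given cube equals $Q_i$ for at most $p$ indices. By (b), the nonempty cube $Q_i$ has a maximal empty dyadic cube $E$ among its descendants of generation at most $g$. The maximal empty cubes are disjoint, and each has at most $g$ ancestors within $g$ generations. Therefore $\sum_i|Q_i|\le pg2^{gd}\sum_E|E|\le pg2^{gd}$.
\end{proof}

For a sample $S$, let $\mathcal C_x$ be the event that $S$ covers $x$, and put
$$
b(x)=\E\Big\{\one_{\mathcal C_x}\Big(\sum_iw_i^\circ f_\rho(X_i)-f_\rho(x)\Big)^2\Big\},\qquad
v(x)=\E\big\{\one_{\mathcal C_x}(f^{\rm ls}(x)-f_\rho(x))^2\big\}+\Pp(\mathcal C_x^c).
$$

\begin{lemma}\label{ls}
If $S$ has size $t$ and the query $X\sim\rho_X$ is independent of $S$, then
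\begin{equation}\label{lev}
\E\min\{1,\|w^\circ\|^2\}\le\frac{2p}{th^d},\qquad \E\big[\|w^\circ\|_1^2\,\one\{\|w^\circ\|\le1\}\big]\le2p .
\end{equation}
If $t\ge n/6$, then $\int b\,d\rho_X\le Ch^{2r}$, $\int v\,d\rho_X\le Cmh^{2r}$ and $v\le C$.
\end{lemma}

\begin{proof}
Treat each of the $t+1$ points in turn as the query. For a cube containing $t_Q$ of them, let $H$ be the orthogonal projector onto the column space of the matrix with rows $\phi(z_i)^\top$. Then $\sum_iH_{ii}\le p$. If $H_{ii}\le1/2$, the weights $H_{ij}/(1-H_{ii})$, $j\ne i$, reproduce $\phi(z_i)$ and have squared norm $H_{ii}/(1-H_{ii})$. Thus $\min\{1,\|w^\circ\|^2\}\le2H_{ii}$ for the query $z_i$, whatever the value of $H_{ii}$. Also $\|w^\circ\|_1^2\le t_Q\|w^\circ\|^2$. Summing over points and cubes proves (\ref{lev}).

Markov's inequality now gives $\int\Pp(\mathcal C_x^c)\,d\rho_X\le2p\{(th^d)^{-1}+h^{2r}\}$. Given the inputs, $f^{\rm ls}(x)$ has bias at most $Ch^r\|w^\circ\|_1$ by (\ref{taylor}), and variance at most $M^2\|w^\circ\|^2$. The remaining claims follow because $(nh^d)^{-1}\le Cmh^{2r}$.
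\end{proof}

\paragraph{Test distributions.} Given $K\ge1$, choose cubes $Q_1,\dots,Q_K$ of side $cK^{-1/d}$ whose concentric doubles are disjoint and lie in $\X$. Let $x_i$ be the center of $Q_i$, and let $x_0\in\X$ lie outside the doubles. Identify each $Q_i$ affinely with $[0,1]^d$. Fix an integer $k\ge0$. Multiplication by a smooth cutoff shows that there is $c_*\in(0,M/2]$ such that, with
$$
\delta=c_*K^{-r/d},
$$
the following holds. If each $R_i$ is zero or plus or minus a monomial of degree at most $k$, then some $f\in\mathcal F^{c_0,r}$ equals $\delta R_i$ on every $Q_i$ and vanishes at $x_0$. In all lower bounds, $\rho_X$ is carried by $x_0$ and the cubes, and $Y\in\{-M,M\}$ has conditional mean $f(X)$.

In particular, take $K=\lceil N^{d/(2r+d)}\rceil$, mass $1/K$ at each of $x_1,\dots,x_K$, and $f(x_i)=\pm\delta$. Two laws of the full sample that differ in one sign have Kullback--Leibler divergence at most $6N\delta^2/(KM^2)\le3/2$. By Assouad's lemma \citep[Theorem 2.12]{Ts}, every estimate has maximal risk at least $c\delta^2$. Hence
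\begin{equation}\label{stone}
\min\{\RA,\RQ\}\ge cN^{-2r/(2r+d)} .
\end{equation}

\subsection{Proof of Theorem \ref{thm1}: Upper Bound}

Put $T=sL^2$, so that $nL/(4B)\le T\le n^2$.

\begin{lemma}\label{cheb}
The polynomial in (\ref{poly}) satisfies $P(1)=1$, $\sum_t|A_t|\le7^{BL}$, and
$$
|P^{(k)}(1-z)|\le CT^k\min\{1,(Tz)^{-1}\}^{k+1},\qquad 0\le z\le1,\quad 0\le k\le p+2 .
$$
\end{lemma}

\begin{proof}
If $2y-1=\cos\vartheta$, then $F(y)=\sin^2(L\vartheta/2)/\{L^2\sin^2(\vartheta/2)\}$. So $F$ is a polynomial of degree $L-1$ with $F(1)=1$ and $0\le F(y)\le\min\{1,L^{-2}(1-y)^{-1}\}$ on $[0,1]$. By the Chebyshev recursion, the absolute coefficients of $\mathsf T_L(2y-1)$ sum to at most $7^L$. Division by $1-y$ takes partial sums of coefficients, so the same bound holds for $F$. This proves the first two claims.

Let $G(z)=z^sF(z^s)$. For $y=(1-z)^s\le e^{-sz}$ we have $y/(1-y)\le1/(sz)$. Hence $0\le G(1-z)\le\min\{1,(Tz)^{-1}\}$. Markov's polynomial inequality bounds the $i$th derivative of $yF(y)$ on $[0,1]$ by $(2L^2)^i$. The chain rule then gives $|G^{(i)}|\le CT^i$ on $[0,1]$ for $i\le p+2$. Each term of the $k$th derivative of $G^B$ has at least $B-k\ge k+1$ undifferentiated factors, which proves the last claim.
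\end{proof}

\begin{lemma}\label{extra}
For every $\rho\in\mathcal P$, we have $|f^{\rm ex}|\le WM7^{BL}$ and $\|\E f^{\rm ex}-f_\rho\|_\rho^2\le C(nL)^{-a}$.
\end{lemma}

\begin{proof}
The first claim follows from $|g_J|\le WM$. Fix $x$, and let $\beta_J$ be the bias of $g_J(x)$ given the $X_i$ and $U_i$. The weights of $g_J$ satisfy $\Gamma(x,w)\le\sqrt2\|y_J\|$. Conversely, let $w$ attain $\omega(x;(X_i)_{i\in J})$ and take $W\lambda_i^\pm$ to be the positive and negative parts of $w_i$. This gives a point of the hull of norm at most $\omega+W/n$. By (\ref{taylor}),
\begin{equation}\label{beta}
|\beta_J|\le C\{\omega(x;(X_i)_{i\in J})+1/n\}.
\end{equation}

\emph{Step 1: a small determining set.} A point $y$ of a convex hull has least norm exactly when $\langle y,v\rangle\ge\|y\|^2$ for all generators $v$. In that case its convex representations use only generators for which equality holds. Call $i$ \emph{slack} at $y$ if $\langle y,v_i^\pm\rangle>\|y\|^2$ for both signs. Let $\mathcal B(J)$ be the set of $i\in J$ that are not slack at $y_J$. The criterion gives $y_J=y_{\mathcal B(J)}$ and $\beta_J=\beta_{\mathcal B(J)}$. It also gives, for $J'\subseteq J$,
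\begin{equation}\label{local}
\mathcal B(J)=J'\iff \mathcal B(J')=J'\ \text{ and every } i\in J\setminus J' \text{ is slack at } y_{J'} .
\end{equation}

Let $J\ne\varnothing$. Since $\langle v_0,v_i^+\rangle=1-W<1$, we have $y_J\ne v_0$. So $\mathcal B(J)\neq\varnothing$ and the last coordinate of $y_J$ is positive. By Carath\'eodory's theorem, $y_J=y_{J'}$ for some nonempty $J'\subseteq J$ with $|J'|\le p+2$. For a fixed nonempty $J'$ and $i\notin J'$, each equation $\langle y_{J'},v_i^\pm\rangle=\|y_{J'}\|^2$ determines $U_i$, and so has probability zero. Hence $1\le|\mathcal B(J)|\le p+2$ almost surely.

\emph{Step 2: dependence on the sample size.} Let $Z_k=\beta_{[k]}\one\{\mathcal B([k])=[k]\}$. Let $V_k$ be the conditional probability, given $(X_i,U_i)_{i\le k}$, that a new observation is not slack at $y_{[k]}$. Summing (\ref{local}) over $J'$, as in \citet{CS}, we get for $t\geq 1$
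\begin{equation}\label{cs}
\E\beta_{[t]}=\sum_{k=1}^{\min\{t,p+2\}}\binom tk\E\{Z_k(1-V_k)^{t-k}\}.
\end{equation}
The same identity holds with $|\beta_{[t]}|$ and $|Z_k|$. Put $e_t(x)=\E|\beta_{[t]}|$ for $t\ge p+2$, and $e_t(x)=1$ for smaller $t$. Since $(1-1/t)^t\ge1/4$ for $t\ge2$ and $|Z_k|\le C$, we obtain
\begin{equation}\label{level}
\E\big[|Z_k|\,\one\{V_k\le1/t\}\big]\le Ct^{-k}e_t(x),\qquad t\ge1,\quad 1\le k\le p+2 .
\end{equation}

\emph{Step 3: extrapolation.} By $P(1)=1$ and (\ref{cs}),
$$
\E f^{\rm ex}(x)-f_\rho(x)=\sum_{k=1}^{p+2}\frac1{k!}\E\{Z_kP^{(k)}(1-V_k)\}.
$$
Splitting $[0,1]$ dyadically in Lemma \ref{cheb} gives
$$
|P^{(k)}(1-z)|\le C\sum_{j\ge0:\,2^j\le T}\frac{2^{j(k+1)}}T\,\one\{z\le2^{-j}\}.
$$
With (\ref{level}), this yields $|\E f^{\rm ex}(x)-f_\rho(x)|\le CT^{-1}\sum_{2^j\le T}2^je_{2^j}(x)$. By (\ref{beta}) and Lemma \ref{pack}, $\|e_t\|_\rho\le Ct^{-a/2}$ for $t\le n^2$. Since $a\le1$, the triangle inequality gives $\|\E f^{\rm ex}-f_\rho\|_\rho\le CT^{-a/2}$.
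\end{proof}

We now prove the upper bound in (\ref{main}). If $n<2B$, then $(n\ell)^{-a}\ge c$ and the zero estimate suffices. Otherwise take $L=\max\{1,\lfloor\ell/(16B)\rfloor\}$. Then $c\ell\le L\le n/(2B)$ and $49^{BL}\le C(e+u)^{1/4}$.

Let $f_1$ be the local estimate of Algorithm \ref{alg1}, let $\pi(x)$ be the probability that it uses $f^{\rm ex}$, and put $\bar\pi=\int\pi\,d\rho_X$. The choice among the three estimates depends only on the inputs in $S$. So the third case contributes $\pi(x)\{\E f^{\rm ex}(x)-f_\rho(x)\}$ to the bias. Moreover $\E(f_1(x)-f_\rho(x))^2\le Cv(x)+C49^{BL}\pi(x)$. The risk of $\overline f$ is the integrated squared bias of $f_1$ plus $1/m$ times its integrated variance. By (\ref{taylor}) and Lemmas \ref{ls} and \ref{extra}, it is at most
\begin{equation}\label{risk}
C\Big\{h^{2r}+(n\ell)^{-a}+\E\big[\omega(X;S)^2\one\{\omega(X;S)\le\gamma\}\big]+\frac{(e+u)^{1/4}\,\bar\pi}m\Big\}.
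\end{equation}

If $r\le d/2$, take $\gamma=0$. For $u\le1$, the last term is at most $Ch^{2r}$, because $\bar\pi\le\int v\,d\rho_X$. For $u>1$, it is at most $Cu^{1/4}/m=Cn^{-a}u^{-3/4}\le C(n\ell)^{-a}$.

If $r>d/2$, take $\gamma=m^{-r/(2d)}$. By Lemma \ref{pack}, the third term of (\ref{risk}) is at most $C\gamma^{2-d/r}/n$, and $\bar\pi\le C\gamma^{-d/r}/n=Cm^{1/2}/n$. Each of the last two terms is thus at most $C/n$ times a negative power of $m$, and so at most $C/(n\ell)$. \qed

\subsection{Proof of Theorem \ref{thm1}: Lower Bound and Limits on $m$}

\begin{lemma}\label{lowA}
Let $1\le L\le n$ and $1\le K\le nL$ be integers. If $L=n$ or $e^L\ge mK^{-2r/d}$, then $\RA(n,m)\ge cK^{1-2r/d}/(nL)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the prior.} Put $\pi_*=L/(70n)$ and $\pi_0=\pi_*/(4L^2)$. Let $R$ be a real polynomial of degree at most $L$. By Markov's polynomial inequality, $R$ varies by at most $\frac12\sup_{[0,\pi_*]}|R|$ on $[0,\pi_0]$. Hence $|R(0)|\le2\sup_{[\pi_0,\pi_*]}|R|$. The Hahn--Banach and Riesz theorems give a probability measure $\mu$ on $[\pi_0,\pi_*]$ such that
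\begin{equation}\label{rep}
|R(0)|\le2\int|R|\,d\mu\qquad\text{whenever }\deg R\le L .
\end{equation}
Let $(\pi_i,\sigma_i)$, $1\le i\le K$, be independent pairs whose law satisfies, for all bounded $\psi$,
\begin{equation}\label{prior}
\E\{\pi_i\psi(\pi_i,\sigma_i)\}=\pi_0\Big[\frac12\psi(\pi_*,0)+\frac14\int\{\psi(z,1)+\psi(z,-1)\}\,d\mu(z)\Big].
\end{equation}
This assigns probability at most one to $\{\pi_i>0\}$, and we put the rest at $(0,0)$. Use the test distribution with mass $\pi_i$ at $x_i$, the remaining mass at $x_0$, and $f(x_i)=\delta\sigma_i$. We count the risk only when $\sum_i\pi_i\le1/2$.

Since $\E\pi_i=\pi_0\le1/(280K)$, the event $\sum_{l\ne i}\pi_l\le1/4$ has probability at least $1/2$. It implies $\sum_l\pi_l\le1/2$. Fix $i$, and fix the other pairs on this event. We show that the conditional mean of $\pi_i\,\E(\overline f(x_i)-\delta\sigma_i)^2$ is at least $\pi_0\delta^2/32$. Summing over $i$ then proves the lemma.

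The prior does not depend on the estimate, so we may condition on the seed. For a single block $D$, put $\tilde f(D)=m^{-1}\sum_jf_j(x_i;D)$. Then $\E\overline f(x_i)=\E\tilde f$, and convexity gives ${\rm Var}\,\overline f(x_i)\ge{\rm Var}(\tilde f)/m$. Let $G(z,\sigma)$ be the mean of $\tilde f$ when $(\pi_i,\sigma_i)=(z,\sigma)$, and let $V$ be its variance at $(\pi_*,0)$. The sample space is finite. So
$$
g(z)=\{G(z,1)-G(z,-1)\}/(2\delta)
$$
is a polynomial of degree at most $n$, and $g(0)=0$.

\emph{Step 2: the variance controls $g$ in the complex plane.} Put $\eta=\delta/M\le1/2$ and $\varsigma=1-\sum_{l\ne i}\pi_l\ge3/4$. Let $\lambda_\sigma$ be the likelihood ratio of one observation under $(z,\sigma)$ with respect to $(\pi_*,0)$. It equals $(z/\pi_*)(1+\sigma\eta Y/M)$ at $x_i$, equals $(\varsigma-z)/(\varsigma-\pi_*)$ at $x_0$, and equals $1$ elsewhere. These formulas make sense for complex $z$. Under $(\pi_*,0)$ they give $\E\lambda_\sigma=1$ and $\E\lambda_\sigma\overline{\lambda_{\sigma'}}=\alpha+\sigma\sigma'\beta\eta^2$, where
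$$
\beta=\frac{|z|^2}{\pi_*}\ \le\ \alpha=1+|z-\pi_*|^2\Big(\frac1{\pi_*}+\frac1{\varsigma-\pi_*}\Big).
$$
For $|z|=4\pi_*$ we have $\beta=16\pi_*$ and $\alpha+\beta\eta^2\le1+54\pi_*$. The difference of the $n$-fold ratios for $\sigma=\pm1$ has mean zero, and its second absolute moment is
$$
2\{(\alpha+\beta\eta^2)^n-(\alpha-\beta\eta^2)^n\}\le64n\pi_*\eta^2e^{54n\pi_*}\le4\eta^2e^{L}.
$$
The Cauchy--Schwarz inequality yields $|g(z)|\le\sqrt Ve^{L/2}/M$ on this circle. Let $g_L$ be the Taylor polynomial of $g$ of degree $L$. Cauchy's estimates give
$$
\sup_{[0,\pi_*]}|g-g_L|\le\frac{\sqrt V\,e^{L/2}4^{-L}}{3M}\le\frac{\sqrt V\,e^{-L/2}}{3M},
$$
and $g=g_L$ if $L=n$.

\emph{Step 3: bias or variance.} Apply (\ref{rep}) to $1-g_L$. Either $\int|1-g|\,d\mu\ge1/4$, or $L<n$ and $\sqrt V\ge\frac34Me^{L/2}$. In the first case,
$$
\int\{(G(z,1)-\delta)^2+(G(z,-1)+\delta)^2\}\,d\mu\ge2\delta^2\int(1-g)^2d\mu\ge\delta^2/8 .
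$$
In the second case, $V/m\ge\frac9{16}M^2K^{-2r/d}\ge\delta^2$. In both cases (\ref{prior}) gives the bound $\pi_0\delta^2/32$.
\end{proof}

Apply Lemma \ref{lowA} with $L=\lceil\ell\rceil$, taking $K=nL$ if $r\le d/2$ and $K=1$ otherwise. This gives $\RA\ge c(n\ell)^{-a}$. Together with (\ref{stone}), it proves (\ref{main}).

It remains to derive the limits on $m$. If $r\le d/2$, put $z=mN^{-2r/(2r+d)}$, so that $u=z^{1+a}$. By (\ref{main}), the optimal rate holds exactly when $z=O(\ell)$. Since $1\le\ell\le\log(e+z^{1+a})$, this means $z=O(1)$. If $r>d/2$, the optimal rate holds exactly when $m=O(\ell N^{d/(2r+d)})$. We always have $1\le\ell\le\log(e+N)$. Also $\ell$ is of order $\log N$ whenever $N^{d/(2r+d)}\le m=O(N^{d/(2r+d)}\log N)$. The stated condition follows. \qed

\subsection{Proof of Theorem \ref{thm2}: Upper Bound}

\begin{lemma}\label{pieces}
Let $r>1$, let $S$ be a finite list of inputs, and let $0<\varepsilon\le\Delta\le2$. The set $E=\{x:\omega(x;S)\le\Delta\}$ has a partition into at most $C\Delta^{d-d/r}\varepsilon^{-d}$ Borel pieces with the following property. If $x,z$ lie in one piece, then some weights $w$ on $S\cup\{z\}$ satisfy $\|w\|_1\le W+1$ and $\Gamma(x,w)\le\varepsilon$.
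\end{lemma}

\begin{proof}
Cover $\X$ by at most $C\Delta^{-d/r}$ closed cubes of side $\Delta^{1/r}$. Let $Q$ be one that meets $E$. By compactness, there are $y_1,\dots,y_k\in E\cap Q$, $k\le p$, whose images form a basis of maximal volume for the span of $\phi(E\cap Q)$. On $E\cap Q$ we then have $\phi(x)=\sum_jg_j(x)\phi(y_j)$ with $|g_j(x)|\le1$. The $g_j$ are polynomials of degree less than $r$.

Let $\eta=c\varepsilon/\Delta$ with $c\le1/p$ small. We use the following bound \citep{Wa,PR}: $t$ real polynomials of degree at most $r$ in $d$ variables realize at most $C(d,r)t^d$ sign vectors in $\{-1,0,1\}^t$. Apply it to the polynomials $g_j-i\eta$, for integers $|i|\le1+1/\eta$, together with the affine functions defining a grid of spacing $\eta\Delta^{1/r}$ in $Q$. This cuts $E\cap Q$ into at most $C\eta^{-d}$ pieces. Within a piece, $|g_j(x)-g_j(z)|\le\eta$ and $\|x-z\|\le\sqrt d\,\eta\Delta^{1/r}$.

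Let $w^j$ attain $\omega(y_j;S)$. Give weight $1$ to $z$, and weights $w_i=\sum_j\{g_j(x)-g_j(z)\}w_i^j$ to the points $z_i$ of $S$. The total absolute weight is at most $1+p\eta W\le1+W$. For a polynomial $R$ of degree less than $r$,
$$
R(x)-R(z)-\sum_iw_iR(z_i)=\sum_j\{g_j(x)-g_j(z)\}\Big\{R(y_j)-\sum_iw_i^jR(z_i)\Big\}.
$$
If $R$ is a coordinate of $\phi(\cdot-x)$, its expansion about $y_j$ has bounded coefficients, so the last factor is at most $C\Delta$ in absolute value. Also
$$
\sum_i|w_i^j|\,\|z_i-x\|^r\le2^r\big(\Delta+W\|y_j-x\|^r\big)\le C\Delta .
$$
Hence $\Gamma(x,w)\le C(\eta+\eta^r)\Delta\le\varepsilon$ when $c$ is small enough. Removing overlaps between the cubes gives the partition.
\end{proof}

Fix a large integer $k$ and put $\beta=1/(k+1)$. Suppose first that $n<6k$. Then $\Psi\ge cm^{-2/(d+2)}$. Use one observation per block, and qualify the block if its input shares with $x$ a cell of a cubic partition of side $1/\lceil m^{1/(d+2)}\rceil$. Returning its response gives the partitioning estimate on $m$ observations. For bounded responses and Lipschitz $f_\rho$, this has risk at most $Cm^{-2/(d+2)}$ under every $\rho_X$ \citep[Theorem 4.3]{GKKW}.

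Now let $n\ge6k$ and use Algorithm \ref{alg2}. From $N^{-2r/(2r+d)}\le\Psi\le N^{-2/(d+2)}$ and from the second term of $\Psi$, we get
\begin{equation}\label{delta0}
N^{-1/2}\le\varepsilon_0\le\delta_0\le1,\qquad \delta_0^{-d(r-1)/r}\le n^{\min\{d/2,\,r-1\}} .
\end{equation}
Since $\omega\le1$, only levels with $2^j\delta_0\le2$ occur. All sums over $j$ below have this range.

\emph{Step 1: the probability of qualifying.} Denote it by $q(x)$. Given $S_1$, apply Lemma \ref{pieces} with $\Delta=2^j\delta_0$ and $\varepsilon=2^{\theta j}\varepsilon_0$, and intersect the pieces with $\{j(x)=j\}$. This partitions $\X$ into at most
$$
C\delta_0^{d-d/r}\varepsilon_0^{-d}\sum_j2^{jd(1-1/r-\theta)}\le CN\Psi
$$
pieces. The block qualifies at $x$ if $S_2$ meets the piece $E$ containing $x$. Hence
$$
\frac1{\Pp(I=1|S_1)}-1\le\frac1{e^{\lfloor n/3\rfloor\rho_X(E)}-1}\le\frac1{\lfloor n/3\rfloor\rho_X(E)} .
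$$
Integrating over the pieces of positive mass and applying Jensen's inequality in $S_1$, we get
\begin{equation}\label{invq}
\int(1/q-1)\,d\rho_X\le Cm\Psi .
\end{equation}

\emph{Step 2: the variance.} Given the set of qualified blocks, their values are independent with the law of the local value $f_1(x)$ given $I=1$. Their number $m_0$ is binomial, so $\E[\one\{m_0\ge1\}/m_0]\le2/(mq)$. The risk at $x$ is therefore at most
\begin{equation}\label{riskq}
M^2(1-q)^m+\frac2{mq}\E\{(f_1-f_\rho)^2|I=1\}+\big(\E\{f_1-f_\rho|I=1\}\big)^2 .
\end{equation}
We have $(1-q)^m\le(1/q-1)/m$. Since $I$ is independent of $S_0$, the conditional second moment is at most $Cv(x)$. Also $v/q\le v+C(1/q-1)$. By Lemma \ref{ls} and (\ref{invq}), the first two terms of (\ref{riskq}) integrate to at most $C\Psi$.

\emph{Step 3: the bias.} Put $p_j(x)=\Pp\{\omega(x;S_1)>2^{j-1}\delta_0\}$. By (\ref{taylor}), the last term of (\ref{riskq}) is at most
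$$
b(x)+C\Psi\Big[1+\sum_{j\ge1}4^{\theta j}\min\{1,p_j(x)/q(x)\}\Big].
$$
Take $k$ disjoint parts of $S_1$, of a common size at least $cn$. The event defining $p_j$ implies the same event for each part. So independence and Lemma \ref{pack} give $\int p_j^{1/k}d\rho_X\le Cu_j$, where $u_j=(2^j\delta_0)^{-d/r}/n$. By H\"older's inequality and (\ref{invq}),
$$
\int\min\Big\{1,\frac{p_j}q\Big\}d\rho_X\le\int p_j^\beta q^{-\beta}d\rho_X
\le\Big(\int p_j^{1/k}d\rho_X\Big)^{1-\beta}\Big(\int\frac{d\rho_X}q\Big)^\beta\le Cu_j^{1-\beta}(1+m\Psi)^\beta .
$$
Consequently
\begin{equation}\label{upq}
\RQ\le C\Psi(1+m\Psi)^\beta\Big[1+\sum_{j\ge1}4^{\theta j}u_j^{1-\beta}\Big].
\end{equation}

Suppose $r<1+d/2$. Then (\ref{delta0}) gives $u_j\le2^{-jd/r}$. Since $1-1/r<d/(2r)$, for all large $k$ we can choose $\theta$ with $2\theta<(1-\beta)d/r$. The sum in (\ref{upq}) is then bounded, which gives the upper bound in (\ref{main2}). Put $t=mn^{-2r/d}=(mN^{-2r/(2r+d)})^{1+2r/d}$. Then
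\begin{equation}\label{ratio}
n^{-2r/(d+2)}m^{-2/(d+2)}=n^{-2r/d}\,t^{-2/(d+2)}=N^{-2r/(2r+d)}\,t^{\frac{2r}{2r+d}-\frac2{d+2}},
\end{equation}
and the last exponent is positive. So $m=O(N^{2r/(2r+d)})$ implies $\Psi=O(N^{-2r/(2r+d)})$ and $m\Psi=O(1)$. In this case (\ref{upq}) gives the optimal rate.

Suppose $r\ge1+d/2$. Then (\ref{delta0}) gives
$$
u_j\le4^{-j(1-1/r)}(2^j\delta_0)^{(2r-2-d)/r}\le C4^{-j(1-1/r)} .
$$
Also $2^j\le2\sqrt N$ and $1+m\Psi\le2N$. Taking $\theta$ close to $1-1/r$ and $k$ large in (\ref{upq}) yields $\RQ\le CN^\zeta\Psi$. \qed

\subsection{Proof of Theorem \ref{thm2}: Lower Bound}

\begin{lemma}\label{lowQ}
Fix an integer $k\ge1$. If $K\le n$ is a positive integer and $\tau=mK^{-2r/d}\ge1$, then
$$
\RQ(n,m)\ge c\,\frac{K^{1-2r/d}}n\,\tau^{-2/(d+2)-1/k}\,\{\log(e\tau)\}^{-2k}.
$$
\end{lemma}

\begin{proof}
Use test distributions that give mass $\pi=\tau^{-1/k}/n$ to each cube $Q_i$ and the rest to $x_0$. Call a probability density on $[0,1]^d$ \emph{admissible} if it takes values in $[1/2,3/2]$. Within $Q_i$, the inputs have an admissible density $\mu_i$, and $f=\delta R_i$. Here $R_i$ belongs to the finite set $\mathcal M$ consisting of zero and the monomials of degree at most $k$.

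Fix a qualified rule. We may assume that $w=0$ when $I=0$. Fix one cube $Q$, the pairs $(\mu_i,R_i)$ of the other cubes, and a query $x\in Q$. We use the coordinates of $[0,1]^d$ in $Q$. Define $e(\mu)\ge0$ by
$$
\delta^2e(\mu)^2=\sum_{R\in\mathcal M}\E_{\mu,R}(\hat f(x)-f(x))^2 .
$$
We shall construct a law $\Pi$ on admissible densities, depending only on $d,k,\tau$, such that
\begin{equation}\label{goal}
\int e(\mu)\,d\Pi(\mu)\ge c\,\tau^{-1/(d+2)}\{\log(e\tau)\}^{-k}.
\end{equation}
To deduce the lemma, draw the pairs of all cubes independently, with $\mu_i\sim\Pi$ and $R_i$ uniform on $\mathcal M$. Then square (\ref{goal}), integrate over $x$ using $\mu_i\ge1/2$, and sum over the $K$ cubes of mass $\pi$.

The law $\Pi$ will give probability at least $c$ to the uniform density $\mu=1$. We may therefore assume that $e(1)$ is below a sufficiently small constant.

\emph{Step 1: mean and variance.} Let $q_\mu=\Pp_\mu(I=1)$ and $\kappa_\mu=m\,\E\{1/(1+m')\}$, where $m'$ is binomial with parameters $m-1$ and $q_\mu$. Then $\kappa_\mu=\sum_{j=0}^{m-1}(1-q_\mu)^j$. This formula and Jensen's inequality give
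\begin{equation}\label{kappa}
\max\{1/m,q_\mu\}\le1/\kappa_\mu\le1/m+q_\mu .
\end{equation}
The mean of $\hat f(x)$ is $\kappa_\mu\E_\mu\sum_iw_if(X_i)$. Put $\nu_\mu(R)=\E_\mu\sum_{X_i\in Q}w_iR(X_i)$. Subtracting the biases for $R$ and for $0$ gives
\begin{equation}\label{bias}
|\kappa_\mu\nu_\mu(R)-R(x)|\le2e(\mu),\qquad R\in\mathcal M .
\end{equation}
We have ${\rm Var}(Y|X)\ge3M^2/4$ and $\E(1+m')^{-2}\ge(\kappa_\mu/m)^2$. The variance of $\hat f(x)$ given the inputs therefore shows that
\begin{equation}\label{var}
\kappa_1^2\,\E_1\|w\|^2\le Cm\delta^2e(1)^2\le C\tau e(1)^2 .
\end{equation}
All the means above exist by (\ref{var}), since the likelihood ratios between admissible designs are bounded.

\emph{Step 2: reduction to $k$ inputs.} Let $H$ be the number of inputs of a block in $Q$. Since $\Pp(H=j)\le(n\pi)^j/j!$, we have
\begin{equation}\label{tail}
\E\big[H(9/4)^H\one\{H>k\}\big]\le C/\tau .
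\end{equation}
The likelihood ratio of the inputs under $\mu$ with respect to $1$ is $\prod_{X_i\in Q}\mu(X_i)\le(3/2)^H$. By (\ref{var}), (\ref{tail}) and the Cauchy--Schwarz inequality, the event $\{H>k\}$ contributes at most $Ce(1)$ in absolute value to $\kappa_1\nu_\mu(R)$ whenever $|R|\le1$.

Work under $\mu=1$. If $H\le k$, append $k-H$ independent uniform points of weight zero to the inputs in $Q$. If $H>k$, use $k$ such points instead of those inputs. Permute the points at random, and call them $Z_1,\dots,Z_k$, with weights $\tilde w_1,\dots,\tilde w_k$. Then $Z$ is uniform on $[0,1]^{dk}$. Put
$$
\Phi_i(z)=\kappa_1\E(\tilde w_i|Z=z),\qquad \Phi=\sum_i\Phi_i,\qquad G_R(z)=\sum_i\Phi_i(z)R(z_i).
$$
The function $G_R$ is symmetric in $z_1,\dots,z_k$. Since $\int\mu=1$, the preceding paragraph gives, for $|R|\le1$,
\begin{equation}\label{hom}
\Big|\kappa_1\nu_\mu(R)-\int G_R(z)\prod_j\mu(z_j)\,dz\Big|\le Ce(1).
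\end{equation}
By (\ref{bias}) and (\ref{hom}) with $R=\mu=1$, and by (\ref{var}),
\begin{equation}\label{Phi}
\int\Phi\ge\frac12,\qquad\int\Phi^2\le C\tau e(1)^2 .
\end{equation}

Also $\int\Phi\le\kappa_1(kq_1\E_1\|w\|^2)^{1/2}\le C(\tau q_1)^{1/2}$, so $q_1\ge c/\tau$. Hence (\ref{tail}) gives $q_\mu\le(3/2)^kq_1+C/\tau\le Cq_1$, and (\ref{kappa}) gives $\kappa_1\le C\kappa_\mu$. Combining this with (\ref{bias}) and (\ref{hom}), we get
\begin{equation}\label{small}
\Big|\int G_{R-R(x)}(z)\prod_j\mu(z_j)\,dz\Big|\le C\{e(\mu)+e(1)\},\qquad R\in\mathcal M .
\end{equation}

\emph{Step 3: polarization.} A complex function $g$ with $|g|\le1$ is a combination, with bounded coefficients, of the three admissible densities
$$
1,\qquad 1+\tfrac14{\rm Re}\big(g-\textstyle\int g\big),\qquad 1+\tfrac14{\rm Im}\big(g-\textstyle\int g\big).
$$
A symmetric $k$-linear form $\mathcal L$ satisfies
$$
k!\,\mathcal L(\mu_1,\dots,\mu_k)=\sum_{\varnothing\ne J\subseteq[k]}(-1)^{k-|J|}|J|^k\mathcal L(\mu_J,\dots,\mu_J),\qquad\mu_J=\frac1{|J|}\sum_{j\in J}\mu_j .
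$$
So in (\ref{small}) we may replace $\prod_j\mu(z_j)$ by any product $\prod_jg_j(z_j)$ with $|g_j|\le1$. The bound becomes $C\sum e(\mu)$, summed over a list of admissible densities that has bounded length and depends only on the $g_j$.

For $\iota\in[d]^k$, the polynomial $y\mapsto\prod_j(z_j-y)_{\iota_j}$ vanishes at $z_1,\dots,z_k$. Expand it, and put $R_J(y)=\prod_{j\in J}y_{\iota_j}$. This gives
$$
\Phi(z)\prod_j(z_j-x)_{\iota_j}=-\sum_{\varnothing\ne J\subseteq[k]}(-1)^{|J|}\,G_{R_J-R_J(x)}(z)\prod_{j\notin J}(z_j)_{\iota_j}.
$$
Consequently, for every frequency $\xi\in\mathbb R^{dk}$ and every $\iota$,
\begin{equation}\label{fourier}
\Big|\int\Phi(z)\prod_j(z_j-x)_{\iota_j}\;e^{\mathrm i\langle\xi,z\rangle}dz\Big|\le C\sum_{\mu\in\mathcal D(\xi)}e(\mu).
\end{equation}
Here $\mathcal D(\xi)$ is a list of admissible densities that has fixed length, contains $1$, and depends measurably on $\xi$. It does not depend on $x$, on the rule, or on the other cubes.

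\emph{Step 4: localization.} Let $\chi$ be a smooth, radially nonincreasing function on $\mathbb R^d$, equal to $1$ for $\|y\|\le\sqrt d$ and to $0$ for $\|y\|\ge2\sqrt d$. The functions $\chi_l(y)=\chi(2^ly)-\chi(2^{l+1}y)$, $l\ge0$, are nonnegative and sum to $1$ for $0<\|y\|\le\sqrt d$. Put $\Lambda=1+\lfloor(\log_2\tau)/(d+2)\rfloor$, $y_j=z_j-x$, and
$$
\Theta(y)=\sum_{l_1+\dots+l_k\le\Lambda}\ \prod_j\chi_{l_j}(y_j).
$$
Then $0\le\Theta\le1$ and
$$
\int_{[0,1]^{dk}}(1-\Theta)\,dz\le C\sum_{l_1+\dots+l_k>\Lambda}2^{-d(l_1+\dots+l_k)}\le C\Lambda^k2^{-d\Lambda}.
$$
For $y\in\mathbb R^d$ we have $\chi_l(y)=\sum_{i=1}^dy_i\,2^l\psi_i(2^ly)$, where $\psi_i(y)=y_i\chi_0(y)/\|y\|^2$ is smooth and compactly supported. The Fourier transform of $2^l\psi_i(2^l\cdot)$ has $L^1$ norm at most $C2^l$. Hence
$$
\Theta(y)=\sum_{\iota}\prod_j(y_j)_{\iota_j}\int e^{\mathrm i\langle\xi,y\rangle}a_\iota(\xi)\,d\xi,\qquad\sum_\iota\|a_\iota\|_{L^1}\le C\Lambda^k2^\Lambda .
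$$

Define $\Pi$ by drawing $\xi$ with density proportional to $\sum_\iota|a_\iota|$, and then $\mu$ uniformly from $\mathcal D(\xi)$. Replacing $z$ by $y$ in the exponential of (\ref{fourier}) changes only a phase. So (\ref{Phi}), (\ref{fourier}) and the Cauchy--Schwarz inequality give
$$
\frac12\le\int\Phi\Theta+\int\Phi(1-\Theta)\le C\Lambda^k\big(2^\Lambda+\sqrt\tau\,2^{-d\Lambda/2}\big)\int e\,d\Pi\le C\Lambda^k\tau^{1/(d+2)}\int e\,d\Pi .
$$
This is (\ref{goal}).
\end{proof}

Choose $k>1/\zeta$. Lemma \ref{lowQ} with $K=1$ gives $\RQ\ge cn^{-1}m^{-2/(d+2)-\zeta}$. Let $t=mn^{-2r/d}$, and note that (\ref{ratio}) holds for every $r>1$. If $t\ge1$, the lemma with $K=n$ gives
\begin{equation}\label{last}
\RQ\ge c\,n^{-2r/(d+2)}m^{-2/(d+2)}\,t^{-\zeta}.
\end{equation}
If $t<1$, then (\ref{ratio}) and (\ref{stone}) give this bound without the factor $t^{-\zeta}$. Since $m,t\le N$, these bounds and (\ref{stone}) prove the lower bound in (\ref{main2}). Finally, take $\zeta$ smaller than the last exponent in (\ref{ratio}). Then (\ref{last}) shows that the optimal rate forces $t=O(1)$, that is, $m=O(N^{2r/(2r+d)})$. \qed

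\section{Conclusion}\label{s5}

We have determined the distribution-free risk of AVM up to constants for all smoothness levels and block sizes. We have also determined the exponent of the risk of qualified AVM for all $r>1$. Qualification moves the critical smoothness from $d/2$ to $1+d/2$, and it removes the restriction on the number of blocks only for $r\le1$.

Three questions remain. First, (\ref{main2}) leaves a factor $N^{o(1)}$ undetermined, and its lower bound covers only linear local estimates with a common qualification rule based on the inputs. Second, both algorithms use the value of $r$, and we have not studied adaptation. Third, the constants in Algorithm \ref{alg1} are large and we have run no experiments, so the practical value of the logarithmic gain is untested.

\end{document}
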